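# On the subadditivity of the Rényi-2 entropy for interacting quantum ferromagnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi-2 mutual information is widely measured and simulated as a quantifier of many-body correlations. It can nevertheless be negative, and the known guarantees of its sign for arbitrary regions concern Gaussian states and states with flat spectra. We prove that the Rényi-2 entropy is subadditive in all thermal and ground states of the ferromagnetic transverse-field Ising model, on any graph and with any non-negative longitudinal fields. The same holds for ferromagnetic lattice $\varphi^4$ and spin-boson models and for tensor networks with ferromagnetic Ising weights. For spins we show further that the Rényi-2 mutual information vanishes only on product states, and that it bounds the connected correlation function of the order parameter with a constant independent of the sizes of the regions. Strong subadditivity holds when the conditioning spins are measured along the Ising axis, but can fail for three unmeasured spins. Within the same family of models, subadditivity fails for every Rényi index $0<\alpha<1$ and for all sufficiently large $\alpha$.

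## I. INTRODUCTION

Much of what is known about correlations in interacting quantum matter comes from the Rényi entropies

$$S_\alpha(A)=\frac{1}{1-\alpha}\ln\operatorname{tr}\rho_A^\alpha ,$$

where $\rho_A$ is the reduced state of a region $A$. The index $\alpha=2$ is singled out in practice, because the purity $\operatorname{tr}\rho_A^2$ is the expectation value of a swap between two copies of the system. It has been measured with cold atoms and trapped ions [1,2], and it is a standard observable in quantum Monte Carlo simulations [3,4]. From these data one forms, for disjoint regions, the Rényi mutual information and its conditional version,

$$\mathcal I_\alpha(A\!:\!B)=S_\alpha(A)+S_\alpha(B)-S_\alpha(AB),$$

$$\mathcal I_\alpha(A\!:\!C|B)=S_\alpha(AB)+S_\alpha(BC)-S_\alpha(ABC)-S_\alpha(B).$$

In the von Neumann case $\alpha=1$, three facts justify reading the mutual information as a measure of correlations. It is non-negative, which is subadditivity (SA). It vanishes only on product states. It also bounds connected correlation functions, whatever the sizes of $A$ and $B$ [5]. In addition $\mathcal I_1(A\!:\!C|B)\ge0$, which is strong subadditivity (SSA) [6].

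For $\alpha=2$ even the first of these facts is false in general [7]. Negative Rényi mutual informations occur after quenches in the Ising chain [8] and, for suitable parameters, in classical thermal chains [9]. One can restore positivity by changing the definition [9,10], but the result is no longer the quantity obtained from purities.

The alternative is to identify physical classes of states for which the usual definition is safe. Stabilizer states are one such class, since their spectra are flat [11]. Adesso, Girolami and Serafini proved SSA at $\alpha=2$ for bosonic Gaussian states [12]. Camilo, Landi and Eliëns proved SA for bosonic Gaussian states at every $\alpha$, and for fermionic ones at $\alpha\le2$ [13]. In interacting theories, reflection positivity gives inequalities for regions that are mirror images of one another [14]. Ref. [13] closes by observing that the states prepared in experiments are usually not Gaussian, and asks for further classes, suggesting structured tensor networks. To our knowledge, SA at $\alpha=2$ for arbitrary regions has not been established for any of the standard non-integrable quantum lattice models.

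Here we establish it for quantum ferromagnets of Ising type. These include the model

$$H=-\sum_{x<y}J_{xy}Z_xZ_y-\sum_x g_xX_x-\sum_x h_xZ_x,\qquad J_{xy},\,g_x,\,h_x\ge0 ,$$

where $X_x,Z_x$ are Pauli matrices. For its Gibbs states at any temperature, including zero, any disjoint regions $A,B$, and any sites $a\in A$, $b\in B$, we prove

$$\mathcal I_2(A\!:\!B)\ \ge\ \ln\!\Big[1+\tfrac1{400}\big(\langle Z_aZ_b\rangle-\langle Z_a\rangle\langle Z_b\rangle\big)^6\Big]\ \ge\ 0 .$$

Moreover, $\mathcal I_2(A\!:\!B)=0$ only if $\rho_{AB}=\rho_A\otimes\rho_B$. Nothing is assumed about the dimension, the range or homogeneity of the couplings, the spectral gap, or the distance from criticality.

The proof writes each purity as the probability that a certain random graph has no cycle linking the region, and then uses positive association. The classical tools come from earlier work. Sum and difference variables for two replicas go back to Refs. [15,16]. The positive association of their moduli (Lemma 1) is due to van Engelenburg, Heeney and Lis [17], with related Ising results in Refs. [18,19]. Random-cluster methods have been applied to entanglement in Refs. [20,21], and Ruozzi bounded ferromagnetic partition functions on graph covers [22]. What we add is a supermultiplicativity inequality between *different* double covers, a quantitative version of it, and their consequences for quantum entropies.

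Section II defines ferromagnetic states of spins and oscillators and derives the representation of the purity. Section III proves SA and the bound on correlations, and gives violations when the signs, the potentials or the Rényi index are changed. Section IV treats SSA, and Sec. V lists what remains open.

## II. RÉNYI ENTROPY FOR FERROMAGNETIC STATES

In this section we define the class of states and express their purities through a single classical measure. Spins and bosons are treated together.

### A. Ferromagnetic states

Let $\Lambda$ be a finite set of sites. Each site carries either a spin $1/2$, for which we put $\varphi_x=Z_x$, or an oscillator, for which we put $\varphi_x=q_x$. Call a potential $U$ *admissible* if it is even and $C^2$, and $U''$ is non-decreasing on $[0,\infty)$. An example is $\lambda q^4+rq^2$ with $\lambda\ge0$ and $r$ of either sign. Sums of admissible potentials are admissible.

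We consider Hamiltonians

$$H=-\sum_{\text{spins}}g_xX_x+\sum_{\text{osc.}}\frac{p_x^2}{2M_x}+\Phi,\qquad 
\Phi=\sum_{\text{osc.}}V_x(q_x)-\sum_{x<y}J_{xy}\varphi_x\varphi_y-\sum_xh_x\varphi_x . \tag{1}$$

We assume $J_{xy},g_x,h_x\ge0$, $M_x>0$, admissible $V_x$, and the stability condition $\Phi\ge c|q|^2-c'$ for some $c>0$. This covers the transverse-field Ising model, lattice $\varphi^4$ theory, and the Rabi, Dicke and finite spin-boson models.

It is convenient to work with a larger class. In the basis that diagonalizes the $\varphi_x$, a density matrix has row variables $\varphi_x$ and column variables $\varphi_{\bar x}$. Call it *elementary* if its kernel has the form

$$\rho(\varphi_\Lambda;\varphi_{\bar\Lambda})\propto\int\exp\Big[\sum_{e=uv}K_e\varphi_u\varphi_v+\sum_v h_v\varphi_v-\sum_vU_v(\varphi_v)\Big]\prod_{v\ \text{hidden}}d\varphi_v ,\qquad K_e,h_v\ge0 . \tag{2}$$

Here $u,v$ run over the row variables, the column variables and finitely many hidden variables. Each variable is either a spin $\pm1$, with counting measure and $U_v=0$, or real, with Lebesgue measure and admissible $U_v$. We require the exponent to be at most $c_1-c_2|\varphi|^2$ with $c_2>0$, so that all the integrals below converge.

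A *ferromagnetic state* is a trace-norm limit of elementary density matrices.

**Gibbs and ground states of (1) are ferromagnetic.** Put $\Phi_1=\Phi-c|q|^2$, $H_0=H-\Phi_1$ and $\delta=\beta/N$. Since $e^{-\delta H_0}$ is trace class and $\Phi_1$ is bounded below, the positive operators

$$\big(e^{-\delta\Phi_1/2}e^{-\delta H_0}e^{-\delta\Phi_1/2}\big)^N \tag{3}$$

converge to $e^{-\beta H}$ in trace norm [23]. The kernel of $e^{-\delta H_0}$ factorizes over sites. For a spin with $g_x>0$ the factor is proportional to $e^{K\varphi\varphi'}$, where $e^{-2K}=\tanh\delta g_x$. For an oscillator it is Mehler's kernel, proportional to $e^{-\kappa(q^2+q'^2)+Kqq'}$ with $0<K<2\kappa$. Hence (3) is elementary after normalization. Vanishing $g_x$ and the ground state, understood as $\beta\to\infty$, are further limits.

The class also contains every wave function

$$\psi(\varphi_\Lambda)\propto\sum_{\text{hidden spins}}\exp\Big[\sum K_e\varphi_u\varphi_v+\sum h_v\varphi_v\Big],\qquad K_e,h_v\ge0 .$$

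Among these are the Ising PEPS of Ref. [24], and Jastrow and Boltzmann-machine states with non-negative parameters.

Finally, the class is closed under partial traces, which identify $\varphi_x$ with $\varphi_{\bar x}$ and hide the variable. It therefore contains the local marginals of thermodynamic limits. It is also closed under dephasing of a spin, which multiplies the kernel by $e^{\gamma(\varphi_x\varphi_{\bar x}-1)}$ with $\gamma\ge0$.

Purities and spin correlations are continuous in trace norm, so inequalities between them need only be proved for elementary states.

### B. Classical inequalities

We use three standard results.

**(GKS)** [25] For spins $\sigma_v=\pm1$ with non-negative pair couplings and fields, products of spins have non-negative means and non-negative covariances. Their means are therefore non-decreasing in the couplings and fields.

**(FKG)** [26,27] Let $w$ be a probability density with respect to a product measure on a product of subsets of $\mathbb R$. Suppose that it obeys the *lattice condition*

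$$w(x\vee y)\,w(x\wedge y)\ge w(x)\,w(y),$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Then increasing square-integrable functions have non-negative covariance. The lattice condition is preserved when coordinates are fixed, identified or integrated out. It holds for every Boltzmann weight with non-negative pair couplings, whatever the one-body terms.

**(RC)** [28, Ch. 3] On a finite graph, the random-cluster measure gives an edge set $\omega$ a probability proportional to $2^{k(\omega)}\prod_{e\in\omega}p_e\prod_{e\notin\omega}(1-p_e)$, where $k(\omega)$ counts connected components. Decreasing events are positively correlated, and their probabilities are non-increasing in each $p_e$.

We also need a simple consequence of (FKG). If $F,G$ are increasing and $T$ is a coordinate taking only two values, then

$$\operatorname{Var}(T)\operatorname{Cov}(F,G)\ge\operatorname{Cov}(F,T)\operatorname{Cov}(T,G). \tag{4}$$

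Indeed, the covariance of $F$ and $G$ at fixed $T$ is non-negative, so $\operatorname{Cov}(F,G)\ge\operatorname{Cov}(\mathbb E[F|T],\mathbb E[G|T])$. Both conditional expectations are affine in $T$, which gives (4).

### C. The purity as a probability

Let $\rho$ be elementary. Identify each $x$ with $\bar x$ in (2), adding their fields and potentials. This gives a classical ferromagnet on a graph $\mathcal G$, possibly with loops and multiple edges, whose partition function normalizes $\rho$. The purity is

$$\operatorname{tr}\rho_A^2=\int\rho(\varphi_A,\varphi_{A^c};\varphi'_A,\varphi_{A^c})\,\rho(\varphi'_A,\varphi'_{A^c};\varphi_A,\varphi'_{A^c})\,d\varphi_\Lambda\, d\varphi'_\Lambda . \tag{5}$$

Inserting (2) produces two replicas $\varphi,\varphi'$ on $\mathcal G$.

Let $D(A)$ be the set of edges in (2) with exactly one endpoint in $\{\bar x:x\in A\}$. An edge in $D(A)$ contributes $K_e(\varphi_u\varphi'_v+\varphi'_u\varphi_v)$ to the exponent, and we call it *twisted*. Every other edge contributes $K_e(\varphi_u\varphi_v+\varphi'_u\varphi'_v)$. The one-body terms do not depend on $A$. Writing $\mathcal Z_D$ for the two-replica partition function with twisted set $D$, and $\triangle$ for the symmetric difference, we have

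$$\operatorname{tr}\rho_A^2=\mathcal Z_{D(A)}/\mathcal Z_\emptyset,\qquad D(A\triangle B)=D(A)\triangle D(B). \tag{6}$$

Now set

$$s_v=\tfrac12(\varphi_v+\varphi'_v),\qquad t_v=\tfrac12(\varphi_v-\varphi'_v),\qquad \xi_v=|s_v|,\qquad\eta_v=|t_v| .$$

An edge contributes $2K_e(s_us_v\pm t_ut_v)$, with the minus sign exactly when it is twisted. A field contributes $2h_vs_v$.

The remaining one-body measure is invariant under separate sign changes of $s_v$ and $t_v$. We can therefore sum over the signs at fixed moduli, attaching a dummy sign to any modulus that vanishes. Up to a factor independent of $D$,

$$\mathcal Z_D=\int Y(\xi)\,W_D(\eta)\prod_vd\lambda_v(\xi_v,\eta_v), \tag{7}$$

where

$$Y(\xi)=\sum_{\sigma}\exp\Big[\sum_{e=uv}2K_e\xi_u\xi_v\sigma_u\sigma_v+\sum_v2h_v\xi_v\sigma_v\Big],$$

$$W_D(\eta)=\sum_\sigma\exp\Big[\sum_{e=uv}(-1)^{[e\in D]}\,2K_e\eta_u\eta_v\sigma_u\sigma_v\Big].$$

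For a spin, $\lambda_v$ is counting measure on $\{(0,1),(1,0)\}$, so $\eta_v=1-\xi_v$. For a real variable, it has density $e^{-U_v(\xi+\eta)-U_v(\xi-\eta)}$ on $[0,\infty)^2$.

The twist enters only through the Ising partition function $W_D$. Put $L_e=2K_e\eta_u\eta_v$ and $p_e=1-e^{-2L_e}$, and expand each factor as

$$e^{\pm L_e\sigma_u\sigma_v}=e^{L_e}\big[(1-p_e)+p_e\mathbf 1(\sigma_u\sigma_v=\pm1)\big].$$

Let $\omega$ be the set of edges at which the second term is chosen. The resulting constraints on $\sigma$ have $2^{k(\omega)}$ solutions if $\omega$ lies in

$$\mathcal E_D=\{\omega:\ \text{every cycle in }\omega\text{ contains an even number of edges of }D\},$$

and none otherwise. Hence

$$W_D(\eta)/W_\emptyset(\eta)=\mathbb P_\eta(\mathcal E_D),$$

where $\mathbb P_\eta$ is the random-cluster measure with parameters $p_e$.

Let $\mu$ be the probability measure on the moduli proportional to $YW_\emptyset\prod_v d\lambda_v$, and let $\mu(F)$ denote its averages. We have obtained

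$$\operatorname{tr}\rho_A^2=\mu(R_A),\qquad R_A(\eta)=\mathbb P_\eta(\mathcal E_{D(A)}). \tag{8}$$

The measure $\mu$ is the same for all regions. It has the following property.

**Lemma 1** (cf. [17]). *The measure $\mu$ obeys the lattice condition in the coordinates $\xi_v$, for all $v$, together with $-\eta_v$, for the real variables $v$.*

A proof is included in the Appendix. From now on a function of the moduli is called *increasing* if it is non-decreasing in every $\xi_v$ and non-increasing in every $\eta_v$.

## III. SUBADDITIVITY

We first prove that $\mathcal I_2$ is non-negative, and then that it detects correlations. The last subsection examines the hypotheses.

### A. Non-negativity

**Theorem 1.** *For every ferromagnetic state and all $A,B\subseteq\Lambda$,*

$$S_2(A\triangle B)\le S_2(A)+S_2(B).$$

*In particular, for disjoint regions,*

$$|S_2(A)-S_2(B)|\le S_2(AB)\le S_2(A)+S_2(B).$$

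*In the Gibbs and ground states of (1), $S_2(A)$ is also non-increasing in each longitudinal field $h_x$.*

*Proof.* Deleting edges cannot create a cycle, so the events $\mathcal E_D$ are decreasing. A cycle that meets both $D$ and $D'$ an even number of times also meets $D\triangle D'$ an even number of times. Thus $\mathcal E_D\cap\mathcal E_{D'}\subseteq\mathcal E_{D\triangle D'}$. By (RC) and (6),

$$R_{A\triangle B}(\eta)\ge R_A(\eta)R_B(\eta)\qquad\text{for every }\eta. \tag{9}$$

Each $p_e$ is non-decreasing in $\eta$, so (RC) also shows that $R_A$ and $R_B$ are increasing in the sense just defined. Lemma 1 and (FKG) then give

$$\operatorname{tr}\rho_{A\triangle B}^2\ge\mu(R_AR_B)\ge\mu(R_A)\,\mu(R_B)=\operatorname{tr}\rho_A^2\,\operatorname{tr}\rho_B^2 . \tag{10}$$

This is the first claim. The lower bound on $S_2(AB)$ follows by applying it to the pairs $(AB,B)$ and $(AB,A)$.

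For the last claim, let $\langle\cdot\rangle_A$ denote averages in the two-replica model twisted along $D(A)$. If $F$ depends only on $s$, then (7) gives

$$\langle F\rangle_A=\mu(\bar FR_A)/\mu(R_A), \tag{11}$$

where $\bar F(\xi)$ is the average of $F$ over the signs in the Ising model $Y(\xi)$. For $F=s_v$ and $F=s_us_v$, the function $\bar F$ is non-negative and increasing by (GKS). Hence (FKG) yields

$$\langle s_v\rangle_A\ge\langle s_v\rangle_\emptyset\ge0,\qquad\langle s_us_v\rangle_A\ge\langle s_us_v\rangle_\emptyset . \tag{12}$$

It follows that

$$\partial_{h_v}\ln\big(\mathcal Z_{D(A)}/\mathcal Z_\emptyset\big)=2\big(\langle s_v\rangle_A-\langle s_v\rangle_\emptyset\big)\ge0 .$$

In the approximation (3), each $h_v$ is a positive multiple of some $h_x$. The purity is therefore non-decreasing in $h_x$, and this passes to the limit. ∎

In experimental terms, (10) says that the outcomes of swap tests on any two disjoint regions have non-negative covariance.

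### B. Bound on correlations

We will see in Sec. IV that $\mathcal I_2$ can decrease when a region is enlarged. A bound for large regions therefore cannot be deduced from one for single sites. Nevertheless the following estimate is uniform in the regions.

**Theorem 2.** *Let $\rho$ be ferromagnetic, let $A,B$ be disjoint, and let $a\in A$ and $b\in B$ be spins. Put $\Gamma_{ab}=\langle Z_aZ_b\rangle-\langle Z_a\rangle\langle Z_b\rangle$. Then*

$$\mathcal I_2(A\!:\!B)\ge\ln\big(1+\Gamma_{ab}^6/400\big). \tag{13}$$

*For Gibbs and ground states of (1) with all $h_x=0$, one also has $\mathcal I_2(A\!:\!B)\ge\ln(1+\Gamma_{ab}^4/16)$.*

*If $A$ and $B$ consist of spins, then $\mathcal I_2(A\!:\!B)=0$ if and only if $\rho_{AB}=\rho_A\otimes\rho_B$.*

*Proof of the bounds.* Take $\rho$ elementary. Write $m_v=\langle Z_v\rangle\ge0$ and $\Gamma=\Gamma_{ab}$. By (FKG), $0\le\Gamma\le1$. The plan is to show that both twists shift the moduli at $a$ or $b$ by a definite amount, and that this forces $R_A$ and $R_B$ to be correlated.

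For $v\in\{a,b\}$ we have $\xi_v=(1+\varphi_v\varphi'_v)/2$, and without a twist the two replicas are independent. Therefore

$$\operatorname{Var}_\mu(\xi_v)\le\tfrac14,\qquad\operatorname{Cov}_\mu(\xi_a,\xi_b)=\tfrac14\Gamma(\Gamma+2m_am_b)\ge\tfrac14\Gamma^2 . \tag{14}$$

By (11), the shift produced by twisting $A$ is

$$u_v^A:=\frac{\operatorname{Cov}_\mu(R_A,\xi_v)}{\mu(R_A)}=\langle\xi_v\rangle_A-\langle\xi_v\rangle_\emptyset=\tfrac12\big(\langle\varphi_v\varphi'_v\rangle_A-m_v^2\big)\ge0 . \tag{15}$$

Let $v,w\in\{a,b\}$. Applying (4) with $T=\xi_v$ gives

$$\operatorname{Cov}_\mu(R_A,R_B)\ge4\operatorname{Cov}_\mu(R_A,\xi_v)\operatorname{Cov}_\mu(\xi_v,R_B).$$

If $w\ne v$, then (4) with $T=\xi_w$ and (14) give

$$\operatorname{Cov}_\mu(\xi_v,R_B)\ge\Gamma^2\operatorname{Cov}_\mu(\xi_w,R_B).$$

This last inequality is trivial for $w=v$. Combining these with the first inequality in (10), we find

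$$e^{\mathcal I_2(A:B)}-1\ \ge\ 4\,u_v^Au_v^B\ \ge\ 4\,\Gamma^2u^A_vu^B_w . \tag{16}$$

It remains to bound the shifts from below. The twisted measure is invariant under exchange of the replicas. Since the kernel of $\rho$ is symmetric, the integrand of (5) is also invariant under $\varphi_A\leftrightarrow\varphi'_A$ alone. Now $a\in A$ and $b\notin A$. Hence the four twisted covariances between one of $\varphi_a,\varphi'_a$ and one of $\varphi_b,\varphi'_b$ have a common value $\chi$.

Put $\tilde m_v=\langle\varphi_v\rangle_A=\langle s_v\rangle_A$. Then (12) reads

$$\tilde m_v\ge m_v,\qquad \chi+\tilde m_a\tilde m_b\ge m_am_b+\tfrac12\Gamma .$$

With $\Delta=\max_{v\in\{a,b\}}(\tilde m_v-m_v)$, this implies

$$\tfrac12\Gamma\le \chi+2\Delta\le\sqrt{5(\chi^2+\Delta^2)} . \tag{17}$$

In the variables $\varphi,\varphi'$, the twisted model is itself a ferromagnet, so (4) applies to it. Taking $T=\varphi_b$, whose variance is at most one, gives $\operatorname{Cov}_A(\varphi_a,\varphi'_a)\ge \chi^2$. Taking $T=\varphi_a$ gives the same bound at $b$. Consequently

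$$2u_v^A\ge \chi^2+\tilde m_v^2-m_v^2\ge \chi^2+(\tilde m_v-m_v)^2 .$$

By (17), $u_v^A\ge\Gamma^2/40$ for at least one $v\in\{a,b\}$. The same argument gives $u_w^B\ge\Gamma^2/40$ for at least one $w$. Inserting these into (16) proves (13).

If all fields vanish, then $\tilde m_v=m_v=0$ and $\chi\ge\Gamma/2$. Thus $u_a^A,u_a^B\ge\Gamma^2/8$, and the first inequality in (16) gives the bound $\Gamma^4/16$. ∎

*Proof of the equality case.* Product states have $\mathcal I_2=0$. Conversely, let $\rho$ be any ferromagnetic state with $\mathcal I_2(A\!:\!B)=0$. By (13), all $\Gamma_{ab}$ vanish.

The kernel of $\rho_{AB}$ obeys the lattice condition jointly in its row and column variables, because it is a limit of marginals of ferromagnetic weights. So does its diagonal, which is a probability distribution $\pi$.

We first show that $\pi$ factorizes, by a standard argument of Lebowitz [29]. If $|f(\varphi_A)|\le1$ and $|g(\varphi_B)|\le1$, then $\sum_{a\in A}\varphi_a\pm f$ and $\sum_{b\in B}\varphi_b\pm g$ are increasing. Adding the resulting (FKG) inequalities in pairs gives

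$$|\operatorname{Cov}_\pi(f,g)|\le\sum_{a,b}\Gamma_{ab}=0 .$$

Thus $\pi=\pi_A\otimes\pi_B$.

To treat the off-diagonal entries, write the kernel as $k(i,j)$, with $i=(\varphi_A,\varphi_{\bar A})$ and $j=(\varphi_B,\varphi_{\bar B})$. The support of $\pi_A$ is closed under $\vee$ and $\wedge$, so it has a least and a greatest element. Let $i=0$ and $i=1$ denote the corresponding diagonal entries, and use the same notation for $j$. Since $\pi$ factorizes,

$$k(0,0)k(1,1)=k(0,1)k(1,0)>0 .$$

Positivity of $\rho_{AB}$ forces $k(i,j)=0$ unless $0\le i\le1$ and $0\le j\le1$ in the coordinatewise order. In that range the lattice condition gives

$$\begin{aligned}
k(i,0)\,k(0,j)&\le k(0,0)\,k(i,j),\\
k(i,j)\,k(1,0)&\le k(i,0)\,k(1,j),\\
k(1,j)\,k(0,1)&\le k(0,j)\,k(1,1).
\end{aligned}$$

The last two lines together imply the reverse of the first. Hence $k(i,j)=k(i,0)k(0,j)/k(0,0)$ for all $i,j$, and $\rho_{AB}$ is a product state. ∎

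For instance, in a symmetric state with long-range order, $\mathcal I_2(A\!:\!B)$ stays bounded away from zero, whatever the shapes, sizes and separation of the regions. Likewise, exponential decay of $\mathcal I_2$ along a sequence of pairs of regions implies exponential decay of $\Gamma_{ab}$ between them.

### C. Violations

We now show that the signs, the condition on the potentials and the Rényi index all matter.

Consider the Gibbs state of $H_A+H_B-\varepsilon\varphi_a\varphi_b$. Let $m_a(\beta)$ and $m_b(\beta)$ be the means of $\varphi_a$ and $\varphi_b$ at $\varepsilon=0$. Differentiating the partition functions at $\varepsilon=0$ gives

$$\partial_\varepsilon\ln\operatorname{tr}\rho_{AB}^\alpha=\alpha\beta\,[m_a(\alpha\beta)m_b(\alpha\beta)-m_a(\beta)m_b(\beta)].$$

To first order, $\rho_A$ is the Gibbs state of $H_A-\varepsilon m_b(\beta)\varphi_a$. Therefore

$$\partial_\varepsilon\ln\operatorname{tr}\rho_A^\alpha=\alpha\beta\, m_b(\beta)\,[m_a(\alpha\beta)-m_a(\beta)],$$

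and similarly for $B$. Altogether,

$$\mathcal I_\alpha(A\!:\!B)=\frac{\alpha\beta\varepsilon}{\alpha-1}\,[m_a(\alpha\beta)-m_a(\beta)]\,[m_b(\alpha\beta)-m_b(\beta)]+O(\varepsilon^2). \tag{18}$$

**Signs.** Take two spins with $g_x=0$, so that $m_x(\beta)=\tanh\beta h_x$. By (18), $\mathcal I_2<0$ for a weak antiferromagnetic coupling and positive fields. The same happens for a weak ferromagnetic coupling and fields of opposite signs. Signs that can be removed by local flips $\varphi_x\to-\varphi_x$ are harmless for SA, so bipartite antiferromagnets without longitudinal fields do satisfy it.

**Potentials.** Let $V$ be any even polynomial with positive leading coefficient that is not admissible, such as $q^6-q^4$. Then $V'''(q_0)<0$ at some $q_0>0$. Add a harmonic term so that $V''\ge1$, and apply the field $h_a=V'(q_0)>0$. Laplace's method gives the classical thermal mean

$$q_0-\frac{V'''(q_0)}{2\beta V''(q_0)^2}+O(\beta^{-2}).$$

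The quantum mean tends to the classical one as the mass grows. For large $\beta$, and then large mass, we thus have $m_a(2\beta)<m_a(\beta)$. Couple this oscillator weakly and ferromagnetically to a spin with $g_b=0$ and $h_b>0$. Then (18) gives $\mathcal I_2<0$.

So among such polynomials, with the harmonic term and the mass left free, admissibility is necessary as well as sufficient for SA. It plays the same role for the classical GHS inequality [16,30].

**Indices $0<\alpha<1$.** Take two spins with $g_x=0$, $h_x>0$ and small $\varepsilon>0$. This model is of the form (1), and (18) is negative.

**Large indices.** Let $A$ consist of two spins and $B$ of one oscillator. Set $\beta=1$ and

$$H=-Z_1Z_2-g(X_1+X_2)+\tfrac12(p^2+\Omega^2q^2)-\varepsilon\,Oq,\qquad O=Z_1+Z_2 .$$

For $g,\Omega,\varepsilon>0$ this is again of the form (1). At $\varepsilon=0$, let $G_A(\tau)$ and $G_B(\tau)$ be the thermal imaginary-time autocorrelations of $O$ and $q$. Let $G_A^0$ and $G_B^0$ be their ground-state counterparts.

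The ground states are simple, and the terms of first order in $\varepsilon$ vanish by parity. Second-order perturbation theory gives the following coefficients of $\varepsilon^2$:

- $\int_0^1(1-\tau)G_AG_B\,d\tau$ in $\ln\operatorname{tr}e^{-H}$;
- $\int_0^\infty G_A^0G_B^0\,d\tau$ in $\ln\|e^{-H}\|$;
- $\int_0^1(1-\tau)G_A^0G_B\,d\tau$ in $\ln\|\operatorname{tr}_Be^{-H}\|$, and the same with $A$ and $B$ exchanged.

Since $S_\infty(A)=-\ln\|\rho_A\|$, the coefficient of $\varepsilon^2$ in $\mathcal I_\infty(A\!:\!B)$ is

$$\int_0^\infty G_A^0G_B^0\,d\tau+\int_0^1(1-\tau)\big[(G_A-G_A^0)G_B-G_AG_B^0\big]d\tau . \tag{19}$$

As $g\to0$, we have $G_A\to2+2\tanh1$ and $G_A^0\to4$, uniformly on $[0,1]$. Fix $g>0$ so small that $G_A<G_A^0$ on this interval.

Now let $\Omega\to0$. Then $G_B=\Omega^{-2}+O(1)$, whereas $G_B^0\le1/(2\Omega)$ and $G_A^0$ is integrable. So (19) is negative for small $\Omega$, and $\mathcal I_\infty<0$ for small $\varepsilon$. Since $S_\alpha\to S_\infty$, this one state violates SA for all sufficiently large $\alpha$.

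## IV. STRONG SUBADDITIVITY

For bosonic Gaussian states, $S_2$ satisfies both SA and SSA [12]. For ferromagnets, SSA holds when the conditioning system is classical and can fail when it is not.

### A. Classical conditioning

**Theorem 3.** *Let $\rho$ be ferromagnetic and let $A,B,C$ be disjoint, with $B$ consisting of spins. Let $\rho'$ be obtained by completely dephasing $B$ in the $Z$ basis. Then $\mathcal I_2(A\!:\!C|B)\ge0$ in the state $\rho'$.*

*Proof.* Take $\rho$ elementary. For a region $Q$ disjoint from $B$, the purity of $\rho'_{QB}$ is the integral (5) for $Q$, restricted to $\varphi_B=\varphi'_B$. Hence

$$\operatorname{tr}(\rho'_{QB})^2=\mu(R_Q\mathbf 1_B),$$

where $\mathbf 1_B$ is the indicator that $\xi_v=1$ for all $v\in B$.

Conditioning $\mu$ on this event fixes some coordinates, so the conditioned measure $\mu_B$ still obeys the lattice condition. By (9) and (FKG),

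$$e^{\mathcal I_2(A:C|B)}=\frac{\mu_B(R_{AC})}{\mu_B(R_A)\,\mu_B(R_C)}\ge1 .\qquad∎$$

If $g_x=0$ for all $x\in B$, the Gibbs states of (1) are unchanged by this dephasing. They then satisfy SSA with $A$ and $C$ fully quantum. In particular, classical Ising ferromagnets in non-negative fields satisfy SSA at $\alpha=2$ for all regions.

### B. Quantum conditioning

Let $A,B,C$ be single spins, with

$$H=-Z_AZ_B-X_A-X_B-hZ_A-Z_C-\varepsilon Z_AZ_C .$$

The Gibbs state is a mixture over $Z_C=z=\pm1$, with some probabilities $w_z$. In each term, $AB$ is in its Gibbs state with field $h+\varepsilon z$.

For $Q=B$ or $Q=AB$, let $P_Q(h)$ be the purity at $\varepsilon=0$. Then

$$\operatorname{tr}\rho_{QC}^2=\sum_zw_z^2P_Q(h+\varepsilon z),\qquad\operatorname{tr}\rho_Q^2=P_Q(h+\varepsilon\tanh\beta)+O(\varepsilon^2).$$

At $\varepsilon=0$, the mean of $z$ under the normalized weights $w_z^2$ is $\tanh2\beta$. Therefore

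$$\mathcal I_2(A\!:\!C|B)=\varepsilon\,(\tanh2\beta-\tanh\beta)\,f'(h)+O(\varepsilon^2),$$

where $f(h)=S_2(B)-S_2(AB)$ is evaluated at $\varepsilon=0$.

At $h=0$ the ground state of $AB$ is unique and entangled, so $f(0)>0$ for large $\beta$. Fix such a $\beta$ and let $h\to\infty$. The spin $A$ becomes pure, and Theorem 1 gives $|f(h)|\le S_2(A)\to0$. Hence $f'(h)<0$ at some $h>0$. At that field, SSA is violated for all small $\varepsilon>0$.

## V. FINAL REMARKS

We have shown that the Rényi-2 entropy is subadditive on a class of interacting states defined by the signs of the couplings and a convexity condition on the potentials. For spins, the associated mutual information is faithful and controls the correlations of the order parameter, uniformly in the regions. The class includes ordered, critical, disordered and dephased quantum Ising ferromagnets in every dimension. It also includes a family of tensor networks, as asked for in Ref. [13].

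Three questions remain open.

The first is the exact range of $\alpha$. On the whole class SA holds at $\alpha=1$ and $\alpha=2$, and it fails for $0<\alpha<1$ and for large $\alpha$. We have not decided the other values. By (18), a proof for $1<\alpha<2$ would imply that the magnetization of every model (1) is non-increasing in the temperature.

The second is the best exponent in (13). It cannot be smaller than two, since the state $\psi\propto e^{K\varphi_a\varphi_b}$ has $\mathcal I_2=-2\ln(1-\Gamma_{ab}^2/2)$.

The third concerns continuous symmetries. Our argument does not cover the Bose-Hubbard ground states studied in Ref. [1]. Some restriction on the state is certainly needed in that model: one particle on four sites at infinite temperature gives $\mathcal I_2=\ln(24/25)$ between any two sites.

## APPENDIX: THE LATTICE CONDITION FOR THE MODULI

Here we prove Lemma 1. A positive $C^2$ function obeys the lattice condition if the mixed second derivatives of its logarithm are non-negative. The condition is preserved under products, so we can treat each factor of $\mu$ separately.

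Regard $Y$ as a function of arbitrary $\xi_v\ge0$, and write $Y=\sum_\sigma e^{\Theta(\xi,\sigma)}$. For $u\ne v$,

$$\partial_{\xi_u}\partial_{\xi_v}\ln Y=\langle\partial_{\xi_u}\partial_{\xi_v}\Theta\rangle+\operatorname{Cov}(\partial_{\xi_u}\Theta,\partial_{\xi_v}\Theta),$$

with averages taken in the Ising model of weight $e^\Theta$. Each derivative of $\Theta$ is a combination of spin products with non-negative coefficients. Both terms are therefore non-negative by (GKS).

The same computation applies to $W_\emptyset$ as a function of $\eta$. Reversing all coordinates exchanges $\vee$ and $\wedge$, so $W_\emptyset$ also obeys the lattice condition in $-\eta$. For a spin, $-\eta_v=\xi_v-1$ increases with $\xi_v$, so the two orderings agree.

It remains to consider the one-body density of a real variable. For $\xi,\eta\ge0$,

$$\partial_\xi\,\partial_{(-\eta)}\big[-U_v(\xi+\eta)-U_v(\xi-\eta)\big]=U_v''(\xi+\eta)-U_v''(|\xi-\eta|)\ge0,$$

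because $U_v$ is admissible. ∎
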